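# A polynomial bound on the number of iterations of the DFP and BFGS algorithms with exact line searches when there are two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the DFP, BFGS or Polak–Ribière algorithm be applied to a function of two variables whose gradient has Lipschitz constant $L$ and whose initial level set has diameter at most $R$. Let every line search be exact and never go uphill, as happens when it finds the first local minimum. We prove that a gradient of norm at most $\varepsilon$ is found within $O(\kappa^{20}+\kappa^{10}\log\sec\theta_1)$ iterations, where $\kappa=LR/\varepsilon$ and $\theta_1$ is the angle between the first search direction and the negative gradient. No convexity, restarts or safeguards are needed. A global linear rate follows for functions with a unique minimizer that satisfy the Polyak–Łojasiewicz inequality. The exponent 20 is not claimed to be sharp, but examples show that it cannot be less than 2 and that the logarithmic term cannot be removed.

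**Key-words:** Nonconvex optimization, Variable metric algorithms, Worst-case complexity.

## 1. Introduction

Powell (2000) proved that the DFP algorithm terminates, for every positive tolerance on the gradient, if the objective is a twice continuously differentiable function of two variables with a bounded level set and each line search finds the first local minimum. His proof obtains a contradiction from the limit set of an infinite calculation. It therefore leaves open whether the number of iterations is moderate, or exponentially large, or not bounded at all by the usual constants of the problem. We show that it is bounded by a polynomial.

Let $F(\mathbf x)$, $\mathbf x\in\mathbb R^2$, and the starting point $\mathbf x_1$ satisfy

$$\left.\begin{array}{l}\nabla F\text{ is Lipschitz continuous with constant }L,\text{ and}\\ \mathcal S=\{\mathbf x:F(\mathbf x)\le F(\mathbf x_1)\}\text{ has diameter at most }R\end{array}\right\}.\tag{1.1}$$

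We write $F_k=F(\mathbf x_k)$ and $\mathbf g_k=\nabla F(\mathbf x_k)$, and we study the following algorithm, starting with $k=1$.

**Step 1:** Stop if $\|\mathbf g_k\|\le\varepsilon$.

**Step 2:** Choose a direction $\mathbf d_k$ such that
$$\mathbf d_k^T\mathbf g_k<0\qquad\text{and, if }k\ge2,\qquad \mathbf d_k^T(\mathbf g_k-\mathbf g_{k-1})=0.\tag{1.2}$$

**Step 3:** Set $\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k$, where $\alpha_k>0$ is such that $\mathbf g_{k+1}^T\mathbf d_k=0$ and $F(\mathbf x_k+\alpha\mathbf d_k)$ is nonincreasing for $0\le\alpha\le\alpha_k$. Add one to $k$ and return to Step 1.

As Powell observes, the conditions (1.2) fix $\mathbf d_k$, $k\ge2$, up to a positive factor. They hold whenever $B_k\mathbf d_k=-\mathbf g_k$ for a symmetric positive definite matrix $B_k$ that satisfies the quasi-Newton equation. Thus the algorithm includes the DFP and BFGS methods and the limited memory versions of BFGS. It also includes the conjugate gradient method of Polak and Ribière (1969).

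Let $\theta_k$ be the angle between $\mathbf d_k$ and $-\mathbf g_k$, and let $\kappa=LR/\varepsilon$. Our main result, Theorem 4.3, is that the number of line searches is at most

$$C\kappa^{10}\,(\kappa^{10}+\log\sec\theta_1).\tag{1.3}$$

Throughout the paper $C$ denotes a positive absolute constant, whose value may change from one occurrence to the next. The number $\sec\theta_1$ is at most the condition number of $B_1$, so the logarithm vanishes when $B_1=I$. Powell's theorem is a consequence, because a function that has continuous second derivatives near a bounded set $\mathcal S$ can be altered away from $\mathcal S$ so that (1.1) holds.

To our knowledge, no iteration bound has been given before for an unmodified variable metric method on a general class of nonconvex functions. The global rates of Jin, Jiang and Mokhtari (2024), Rodomanov (2024) and Ding et al. (2026) require convexity. Moreover, known examples limit what can be proved. Termination can fail in two variables if the line search may go uphill (Powell, 1984), or is only required to satisfy the Wolfe conditions (Dai, 2002). It can fail if the level set is unbounded (Diao, 2026; see also Dai et al., 1999). With more variables it can fail even if the level sets are bounded and $F$ is convex on every search line (Mascarenhas, 2014).

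The difficulty is that $\cos\theta_k$ can become exponentially small in $\kappa$, so the reductions in $F$ alone do not give a polynomial bound. Section 2 divides the calculation into polynomially many parts, each of which lies in a thin strip. Section 3 shows that, once certain intervals of a strip have been crossed in both directions, they cannot be crossed twice more with much smaller angles between the search lines. Section 4 deduces that $\cos\theta_k$ grows geometrically apart from a bounded total loss, which gives (1.3). Several ingredients are from Powell (2000): the derivative across the strip, the distinction between steps that keep and reverse their direction, and the use of the places where search lines meet a reference line. Our Lemma 3.1 is a finite version of his inequality (4.13), in which a later search line takes the place of his limit set.

Section 5 constructs functions on which the algorithm needs of order $\kappa^2$ iterations, although the steepest descent method needs only $O(\kappa)$. It also shows that the dependence on $\theta_1$ is necessary. Section 6 states what remains open.

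## 2. Reduction to thin strips

Let $\|\mathbf g_k\|>\varepsilon$ for $1\le k\le N$. We scale $F$ and the variables so that $L=1$ and $\varepsilon=2$, which gives $R=2\kappa$. Because $\mathcal S$ contains a minimizer of $F$, we have $\|\nabla F\|\le R$ on $\mathcal S$ and $F_1-F_{N+1}\le\frac12R^2$. In particular, $R>2$. The segment from $\mathbf x_k$ to $\mathbf x_{k+1}$ is called step $k$. The steps form a path along which $F$ is nonincreasing.

Put $c_k=\cos\theta_k$. The directional derivative along step $k$ is nonpositive, has Lipschitz constant one, and goes from $-\|\mathbf g_k\|c_k$ to zero. Hence

$$F_k-F_{k+1}\ge\tfrac12\|\mathbf g_k\|^2c_k^2\ge2c_k^2.\tag{2.1}$$

The vectors $\mathbf g_{k+1}$ and $\mathbf d_{k+1}$ are orthogonal to $\mathbf d_k$ and $\mathbf g_{k+1}-\mathbf g_k$, respectively. Therefore $c_{k+1}$ is the sine of the angle between the search lines $k$ and $k+1$, and

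$$c_{k+1}=\frac{\mathbf d_k^T(\mathbf g_{k+1}-\mathbf g_k)}{\|\mathbf d_k\|\,\|\mathbf g_{k+1}-\mathbf g_k\|}=\frac{\|\mathbf g_k\|\,c_k}{\|\mathbf g_{k+1}-\mathbf g_k\|}\ge\frac{c_k}{\kappa}.\tag{2.2}$$

We fix $\eta=1/(100R)$ and $\tau=\eta/(2R)$. An interval of integers $[s,t]\subset[2,N]$ is called a *run* if

$$\sum_{k=s}^tc_k\le\tau,\qquad F_s-F_t\le\eta,\qquad\mathbf g_k^T\mathbf g_{k+1}>0\quad(s\le k<t).\tag{2.3}$$

When studying a run, we use orthonormal coordinates $(x,y)$ with the origin at $\mathbf x_s$ and the positive $y$-axis along $\mathbf g_s$. We let $x_k$ be the abscissa of $\mathbf x_k$. We let $J$ be the set of abscissae of the path from $\mathbf x_s$ to $\mathbf x_t$, which is an interval of length at most $R$.

For $s-1\le k\le t$, the $k$-th search line is inclined at no more than $\frac12\pi\tau$ to the $x$-axis. We write it as $y=\ell_k(x)$ and denote its slope by $m_k$, so $\ell_{s-1}=0$. For $s\le k\le t$, the numbers $\delta_k=|m_k-m_{k-1}|$ satisfy $c_k\le\delta_k\le2c_k$. The identity $\ell_k(x)-\ell_{k-1}(x)=(m_k-m_{k-1})(x-x_k)$ gives

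$$|\ell_j(x)-\ell_i(x)|\le R\sum_{k=i+1}^j\delta_k\le\eta,\qquad x\in J,\quad s-1\le i\le j\le t.\tag{2.4}$$

Thus the parts of all these lines over $J$ lie in the strip $J\times[-\eta,\eta]$. The exact line searches and the last condition of (2.3) imply

$$\mathbf g_k=\gamma_k\,(-m_{k-1},1),\qquad1.9\le\gamma_k\le R,\qquad s\le k\le t.$$

We define $\gamma(x)=F_y(x,0)$, where $F_y=\partial F/\partial y$. The function $\gamma$ has Lipschitz constant one, and in the strip we have

$$|F_y(x,y)-\gamma(x)|\le\eta,\qquad|F_y(x,y)|\le2R,\qquad F_y(x_k,y)\ge1\quad(s\le k\le t).\tag{2.5}$$

The first part of (1.2) states that $m_k-m_{k-1}$ is $-\delta_k$ if step $k$ goes to the right, and is $+\delta_k$ if it goes to the left. The second part becomes
$$(\gamma_{k+1}-\gamma_k)(m_{k+1}-m_k)=\gamma_k(m_k-m_{k-1}).$$
Putting $e_k=\gamma_k\delta_k$, we obtain

$$|\gamma_{k+1}-\gamma_k|\,\delta_{k+1}=e_k,\qquad s\le k<t.\tag{2.6}$$

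We also see that steps $k-1$ and $k$ have opposite horizontal directions if and only if $\gamma_k<\gamma_{k-1}$. In that case we call $k$ a *turn*, and (2.6) gives $\delta_k>\delta_{k-1}$. If $k>s$ is not a turn, then (2.6) gives $e_k-e_{k-1}=\gamma_{k-1}\delta_k$. It follows that

$$\sum_{k=p}^r\delta_k\le e_r/\gamma_p\qquad\text{if there is no turn in }[p+1,r].\tag{2.7}$$

The part of the path between consecutive turns $p<q$ is called a *sweep*. For a sweep we always write $r=q-1$, so $\gamma_p<\dots<\gamma_r$ and $\gamma_r>\gamma_q$.

Inequality (2.1) is quadratic in the angles. The first lemma provides an estimate that is linear in them.

**Lemma 2.1.** If $i<p$ are integers of a run, then
$$\sum_{k=i}^p\delta_k\le4R^2(F_i-F_p)+2(e_{p-1}+e_p)\le4R^2(F_i-F_p)+4R\,\delta_p.$$

**Proof.** Put $h_k=|x_{k+1}-x_k|$. The Lipschitz condition and the smallness of the slopes give $1.1\,h_k\ge|\gamma_{k+1}-\gamma_k|$, so (2.6) implies $h_k\ge\delta_k/\delta_{k+1}$.

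Let $k$ be a turn with $i<k<p$, and put $D_k=F_{k-1}-F_{k+1}$. At one of the abscissae $x_{k-1}$ and $x_{k+1}$, steps $k-1$ and $k$ are separated vertically by $\delta_k\min[h_{k-1},h_k]$. Thus (2.5) and $\delta_k>\delta_{k-1}$ give $D_k\ge\min[\delta_{k-1},\,\delta_{k-1}^2/\delta_{k+1}]$. Hence
$$\delta_{k-1}\le\max\bigl[D_k,(D_k\delta_{k+1})^{1/2}\bigr]\le RD_k+\delta_{k+1}/(2R).$$

Let $\Theta$ be the sum to be estimated. We split it at the turns, apply (2.7) to each part, and use $e_{k-1}\le R\delta_{k-1}$. The result is
$$\Theta\le e_{p-1}+e_p+R\sum_{\text{turns }k,\ i<k<p}\delta_{k-1}\le e_{p-1}+e_p+2R^2(F_i-F_p)+\tfrac12\Theta.$$
This is the first assertion. The second holds because neither $e_{p-1}$ nor $e_p$ exceeds $R\delta_p$. □

**Lemma 2.2.** The integers $1,\dots,N$ can be partitioned into at most $CR^6$ intervals, each of which is a run or a single integer.

**Proof.** The first interval is $\{1\}$. When the next unused integer is $s$, we take $\{s\}$ if $c_s>\tau$, and otherwise we take the longest run $[s,t]$. By (2.1), only $CR^6$ integers $k$ have $c_k>\frac12\tau$. It is therefore enough to count the chosen runs that have $t<N$, $c_t\le\frac12\tau$ and $c_{t+1}\le\frac12\tau$.

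For such a run, the interval $[s,t+1]$ violates one of the conditions (2.3). If it violates the first, then $s<t$ and $\sum_{k=s}^t\delta_k>\frac12\tau$. Inequality (2.1) gives $F_k-F_{k+1}\ge\frac18e_k^2$, so Lemma 2.1 implies $F_s-F_{t+1}\ge1/(CR^4)$. The same bound holds if the second condition is violated. These reductions in $F$ belong to disjoint parts of the path, so there are at most $CR^6$ of them.

It remains to count the integers $k<N$ with $c_k\le\tau$ and $\mathbf g_k^T\mathbf g_{k+1}\le0$. For one of them, choose coordinates such that $\mathbf x_k=(0,0)$, $\mathbf x_{k+1}=(h,0)$, $h>0$ and $F_y(\mathbf x_{k+1})<-2$. Then $F_y(\mathbf x_k)\ge1.9$, so $h>3$. Suppose that a later step $j$ satisfies
$$\|\mathbf x_j-\mathbf x_k\|\le\tfrac12\qquad\text{and}\qquad\|\mathbf x_{j+1}-\mathbf x_{k+1}\|\le\tfrac12.$$
Then $j\ge k+2$, so every value of $F$ on step $j$ is less than every value on step $k$. Now $F_y(1,y)>0$ and $F_y(h-1,y)<0$ for $|y|\le\frac12$. Hence step $j$ is below step $k$ at $x=1$ and above it at $x=h-1$. The two steps therefore meet, which is impossible. Covering $\mathcal S$ by $CR^2$ sets of diameter $\frac12$, we conclude that there are at most $CR^4$ such integers $k$. □

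## 3. Intervals that are crossed repeatedly

Throughout this section we consider one run $[s,t]$. An interval $[a,b]\subset J$ is called *peaked* if there is a point $z\in(a,b)$ with

$$\gamma(z)\ge1\qquad\text{and}\qquad\gamma(z)>\gamma(a)+\gamma(b)+6\eta.\tag{3.1}$$

A *crossing* of $[a,b]$ is a part of the path whose abscissa goes from one end of the interval to the other, and lies in $(a,b)$ in between. It may include any number of turns.

**Lemma 3.1.** Let the path from $\mathbf x_s$ to $\mathbf x_j$, $j\le t$, cross a peaked interval $[a,b]$ in both directions. Let $\ell$ be any of $\ell_s,\dots,\ell_t$. Let $M$ and $M-\omega$ be the greatest and least values of $F(x,\ell(x))$ for $a\le x\le b$. Then
$$F_j\le M+2R\omega/\eta.$$

**Proof.** We assume the contrary, and put $f=F-M$ and $Y=y-\ell(x)$. On both crossings $f>2R\omega/\eta\ge0$, whereas $f\le0$ when $Y=0$ and $a\le x\le b$. Thus $Y$ does not vanish on either crossing. It is positive there, because $F_y>0$ at the abscissa $z$. Then (2.5) gives $Y\ge f/(2R)>\omega/\eta$. On the crossings we define
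$$\Gamma=\frac fY=\frac{f(x,\ell(x))}Y+\int_0^1F_y\bigl(x,\ell(x)+\sigma Y\bigr)\,d\sigma.$$
The first term on the right lies in $[-\eta,0]$, so

$$\gamma(x)-2\eta\le\Gamma\le\gamma(x)+\eta.\tag{3.2}$$

Moreover, if $x$ is fixed and $Y$ is reduced, then the first term does not increase. Hence $\Gamma$ increases by no more than the reduction in $Y$.

We now consider the crossing from $a$ to $b$. We say that a rightward step $k$ of this crossing is *high* if $\ell_k(b)\ge\ell(b)$. Let $P$ be a point of the crossing, with abscissa $u$, from which the path moves to the right. Suppose that all rightward steps of the crossing from $P$ onwards are high. If $u<u'<b$, and if $Q$ is the first later point with abscissa $u'$, then

$$(b-u')\,\Gamma(Q)\le(b-u)\,(\Gamma(P)+\eta).\tag{3.3}$$

To see this, travel from $P$ to $Q$, but whenever the path turns left, jump to its next point with the same abscissa. On a high step $Y/(b-x)$ is nondecreasing, so $(b-x)\Gamma=f\,(b-x)/Y$ is nonincreasing. Each jump occurs at the abscissa of an iterate. By (2.5), it reduces $Y$ by no more than the reduction in $F$ along the omitted part of the path. These reductions sum to at most $\eta$ by (2.3), which proves (3.3).

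Next we show, by backward induction, that every rightward step of the crossing is high. The last one is high because $Y>0$. If steps $k-1$ and $k$ both go to the right, then $\ell_{k-1}(b)-\ell_k(b)=\delta_k(b-x_k)\ge0$. It remains to consider a leftward sweep from $\mathbf x_p$ to $\mathbf x_q$ inside the crossing, when all later rightward steps are high, and to prove $\ell_{p-1}(b)\ge\ell_q(b)$. We have
$$\ell_q(b)-\ell_{p-1}(b)=\sum_{k=p}^r\delta_k(b-x_k)-\delta_q(b-x_q).$$
We put $\lambda_k=(b-x_k)/(b-x_q)\in(0,1)$ for $p\le k\le r$, and $w=\gamma_r-\gamma_q$. By (2.6), the required inequality is

$$\sum_{k=p}^r\delta_k\lambda_k\le e_r/w.\tag{3.4}$$

It follows from (2.7) if $w\le\gamma_p$, so we assume $w>\gamma_p\ge1.9$.

We apply (3.3) with $P=\mathbf x_q$ and $u'=x_r$. Together with (3.2) and $|\gamma_k-\gamma(x_k)|\le\eta$, it gives $\lambda_r(\gamma_r-3\eta)\le\gamma_q+3\eta$. Therefore
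$$(1-\lambda_r)\,\Gamma(\mathbf x_r)\ge(1-\lambda_r)(\gamma_r-3\eta)\ge w-6\eta.$$
On the sweep, $Y$ is a positive concave function of $x$, because the slopes increase as the path moves left. Hence $(x-x_q)/Y$ increases with $x$. The function $f$ is also nondecreasing in $x$ on the sweep, so the same is true of $(x-x_q)\Gamma$. Since $1-\lambda_k$ is proportional to $x_k-x_q$, we obtain
$$(1-\lambda_k)(\gamma_k+2\eta)\ge(1-\lambda_k)\,\Gamma(\mathbf x_k)\ge w-6\eta,\qquad p\le k\le r.$$
With $v=\frac34w$, it follows that $\lambda_k\le1-v/\gamma_k$. In particular, $\gamma_k\ge v$ for these $k$.

We now have two bounds on the terms of (3.4). Every term satisfies
$$\delta_k\lambda_k\le\frac{e_k}{\gamma_k}\Bigl(1-\frac v{\gamma_k}\Bigr)\le\frac{e_k}{4v}.$$
If $k>p$, and if either $\gamma_k\le2v$ or $\gamma_{k-1}\ge2v$, then also
$$\delta_k\lambda_k\le\frac{e_k-e_{k-1}}{\gamma_{k-1}}\Bigl(1-\frac v{\gamma_k}\Bigr)\le\frac{e_k-e_{k-1}}{2v}.$$
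Both $\gamma_k$ and $e_k$ increase for $p\le k\le r$, so the second bound is available for every $k>p$ with at most one exception. The sum in (3.4) is therefore at most
$$\frac{e_p}{4v}+\frac{e_r-e_p}{2v}+\frac{e_r}{4v}\le\frac{3e_r}{4v}=\frac{e_r}w,$$
which completes the induction.

We may now use (3.3) with $u=a$ and $u'=z$. This gives the first of the inequalities
$$(b-z)(\gamma(z)-2\eta)\le(b-a)(\gamma(a)+2\eta),$$
$$(z-a)(\gamma(z)-2\eta)\le(b-a)(\gamma(b)+2\eta).$$
The second comes from the other crossing, by reflection. Their sum gives $\gamma(z)\le\gamma(a)+\gamma(b)+6\eta$, which contradicts (3.1). □

We call a sweep *peaked* if

$$\gamma_r>\gamma_p+\gamma_q+11\eta.\tag{3.5}$$

In that case $x_r$ is at distance more than one from both $x_p$ and $x_q$. Let $a$ and $b$ be the least and greatest multiples of $\eta$ among the abscissae of the sweep. Then (3.1) holds with $z=x_r$.

Among all peaked intervals whose ends are multiples of $\eta$, consider those that are minimal with respect to inclusion. They have distinct left ends, so their number is at most $T=\lceil100R^2\rceil$. Every peaked sweep crosses at least one of them. We choose one and call it the *label* of the sweep.

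**Lemma 3.2.** Let $s\le j\le p<p'\le t$. Suppose that two sweeps with label $I$ occur between $\mathbf x_s$ and $\mathbf x_j$, and that two more occur between $\mathbf x_p$ and $\mathbf x_{p'}$. Then
$$\sum_{k=j}^{p-1}\delta_k\le K\sum_{k=p}^{p'-1}\delta_k,\qquad\text{where }K=CR^6\ge1.$$

**Proof.** The interval $I$ is crossed in both directions by the time $\mathbf x_j$ is reached. Indeed, if the first two sweeps have the same direction, then the path crosses $I$ the other way between them.

Put $\Theta=\sum_{k=p}^{p'-1}\delta_k$. By (2.4), any two of $\ell_p,\dots,\ell_{p'-1}$ differ by at most $R\Theta$ on $J$. Let $P$ be the point where the third sweep enters $I$, and let $P'$ be the point of the fourth sweep with the same abscissa. Then (2.5) gives $F(P)-F(P')\le2R^2\Theta$. Hence $F$ varies by at most $2R^2\Theta$ while the third sweep crosses $I$.

It follows that Lemma 3.1 applies to $\ell=\ell_p$ with $\omega\le6R^2\Theta$ and $M\le F_p+2R^2\Theta$. It gives $F_j-F_p\le CR^4\Theta$. The assertion is trivial if $j=p$, and otherwise it follows from Lemma 2.1. □

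## 4. The complexity theorem

We show first that only peaked sweeps can prevent the angles from growing.

**Lemma 4.1.** Let $i\le j$ be integers of a run, and let $V$ be the number of peaked sweeps between $\mathbf x_i$ and $\mathbf x_j$. Then, with $H=24R\log R$,
$$\log(\delta_j/\delta_i)\ge(j-i)/H-4(V+2)\log R.$$

**Proof.** By (2.6), $\delta_{k+1}/\delta_k=1/|u_k-1|$, where $u_k=\gamma_{k+1}/\gamma_k$. We cut the path from $\mathbf x_i$ to $\mathbf x_j$ at the turns, and consider a piece of $n$ steps. In it, $u_k>1$ holds except perhaps on the last step, and the product of the ratios that exceed one is at most $R$.

If $n'$ of the ratios are at least $\frac32$, then $2^{n'}\le R^2$, and together these steps multiply $\delta_k$ by at least $1/R$. Every other step multiplies $\delta_k$ by at least two, except that a last step with $u_k<1$ multiplies it by at least one. Hence $\log\delta_k$ increases over the piece by at least

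$$n\log2-4\log R.\tag{4.1}$$

If the piece is a sweep that is not peaked, then we have in addition

$$\delta_q/\delta_p\ge1+1/R.\tag{4.2}$$

For $r=p$ this follows from $\delta_q/\delta_p=\gamma_p/(\gamma_p-\gamma_q)$. For $r>p$ we use, as Powell does, the inequality $(u-1)(u'-1)\le uu'-1$ for $u,u'\ge1$. It gives
$$\frac{\delta_q}{\delta_p}\ge\frac{\gamma_p\gamma_r}{(\gamma_r-\gamma_p)(\gamma_r-\gamma_q)}\ge1+\frac{\gamma_p^2-11\eta\,(\gamma_q+11\eta)}{(\gamma_p+11\eta)(\gamma_q+11\eta)}.$$
Here the middle expression decreases with $\gamma_r$, and the last is its value at $\gamma_r=\gamma_p+\gamma_q+11\eta$. The bounds $\gamma_p\ge1.9$ and $\gamma_q\le R$ and the value of $\eta$ now give (4.2).

Thus $\log\delta_k$ increases over such a sweep by at least $n/H$, as we see by using (4.2) if $n\le12\log R$ and (4.1) otherwise. There are at most $V+2$ other pieces, and we apply (4.1) to them. □

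Lemma 3.2 now shows that the angles have to grow when there are many peaked sweeps too.

**Lemma 4.2.** There is a number $A_1=CR^9\log^2R\ge1$ such that every run $[s,t]$ satisfies
$$t-s\le A_1\{\log(c_t/c_s)+CR^4\log R\}.$$

**Proof.** For each label that occurs at least twice, we cut the run at the end of the second sweep with that label. This gives at most $T+1$ pieces $[i,j]$, adjacent pieces sharing an end. Consider one piece. Let $V$ be its number of peaked sweeps, and put
$$\Lambda=\log(\delta_j/\delta_i),\qquad n=\lfloor V/(2T+1)\rfloor.$$
Let $k_0=i$. For $1\le\nu\le n$, let $k_\nu$ be the index at which the $\nu(2T+1)$-th peaked sweep of the piece ends. We put $S_\nu=\sum_{k=i}^{k_\nu-1}\delta_k$.

Between $k_{\nu-1}$ and $k_\nu$ some label occurs three times. The second sweep of the run with this label therefore ends before $j$. Since there is no cut inside the piece, it ends at or before $i$. Thus Lemma 3.2 gives

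$$S_{\nu-1}\le K(S_\nu-S_{\nu-1}),\qquad1\le\nu\le n.\tag{4.3}$$

Suppose that $n\ge2$. Then (4.3) and $S_1\ge\delta_i$ imply
$$S_n-S_{n-1}\ge K^{-1}(1+1/K)^{n-2}\,\delta_i.$$
On the other hand, at most $4T+1$ peaked sweeps lie between $k_{n-1}$ and $j$. Hence Lemma 4.1 gives $\delta_k\le\delta_jR^{CT}\exp(-(j-k)/H)$ for $k_{n-1}\le k\le j$, and therefore
$$S_n-S_{n-1}\le HR^{CT}\delta_j.$$
Comparison of the two bounds yields $(n-2)/(2K)\le\Lambda+CR^2\log R$. If instead $n<2$, then Lemma 4.1 gives $\Lambda\ge-CR^2\log R$ directly.

Consequently there is an absolute constant $C_1>0$ such that, in both cases, the number $\Lambda'=\Lambda+C_1R^2\log R$ satisfies $\Lambda'\ge1$ and $n\le CR^6\Lambda'$. It follows that $V+2\le CR^8\Lambda'$. Another use of Lemma 4.1 gives
$$j-i\le H\{\Lambda+4(V+2)\log R\}\le A_1\Lambda'.$$
We sum this inequality over the pieces and recall that $c_k\le\delta_k\le2c_k$. □

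We now add the inequalities of Lemma 4.2 over the partition of Lemma 2.2, using (2.2) to pass from each interval to the next. The logarithms telescope, and we find

$$N\le A_1\{A_2+\log(c_N/c_1)\},\qquad A_2=CR^{10}\log R.\tag{4.4}$$

Here $R=2\kappa$, so $A_1$ and $A_2$ depend only on $\kappa$. They satisfy $A_1\le C\kappa^{10}$ and $A_1A_2\le C\kappa^{20}$. Since $c_N\le1$, we have proved the main result.

**Theorem 4.3.** Let the algorithm of Section 1 be applied to a function of two variables that satisfies (1.1), and let $\kappa=LR/\varepsilon$. Then it stops after at most $C\kappa^{10}(\kappa^{10}+\log\sec\theta_1)$ line searches, where $C$ is an absolute constant. □

Because (4.4) retains $c_N$, it can be summed over a sequence of tolerances. This gives a global rate of convergence without convexity.

**Corollary 4.4.** Let a function of two variables have a gradient with Lipschitz constant $L$, a unique minimizer $\mathbf x_\star$, and least value $F_\star$. Suppose that $\|\nabla F\|^2\ge2\mu(F-F_\star)$ holds everywhere, where $\mu>0$. Let the algorithm of Section 1 be applied with $\varepsilon=0$. Then, for each positive integer $n$, the inequality $F_k-F_\star\le2^{-n}(F_1-F_\star)$ is achieved after at most
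$$C(L/\mu)^{20}\,n+C(L/\mu)^{10}\log\sec\theta_1$$
line searches.

**Proof.** The hypotheses imply $F(\mathbf x)-F_\star\ge\frac12\mu\|\mathbf x-\mathbf x_\star\|^2$ (Karimi, Nutini and Schmidt, 2016), and hence $\mu\le L$. Put $\Delta_i=2^{-i}(F_1-F_\star)$. For $1\le i\le n$, the iterations with $\Delta_i<F_k-F_\star\le2\Delta_i$ are consecutive. Their gradient norms exceed $(2\mu\Delta_i)^{1/2}$, and their level sets have diameter at most $4(\Delta_i/\mu)^{1/2}$.

Thus (4.4) applies to each nonempty group of iterations with the same value $\kappa=2\sqrt2\,L/\mu$. We add these inequalities, using (2.2) between the groups. The total number of iterations in the groups is at most $A_1\{n(A_2+\log\kappa)+\log\sec\theta_1\}$. □

## 5. Examples of slow progress

In this section every line search finds the first local minimum. In the example of Diao (2026), the gradient alternates between two nearly opposite values, and the angles are halved on every iteration, while the path goes to infinity. We fold paths of this kind into a bounded region by means of a turning manoeuvre that restores the angle. Like Diao, we interpolate on discs and strips.

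**Theorem 5.1.** Let $n\ge2$ be even and let $m$ be an integer with $1\le m\le n$. There exist an infinitely differentiable function $F$ of two variables and a point $\mathbf x_1$ that satisfy (1.1) with
$$L\le C,\qquad R\le Cn,\qquad F(\mathbf x_1)-\min F\le Cm,$$
such that the choice $\mathbf d_1=-\mathbf g_1$ gives $\|\mathbf g_k\|\ge\frac13$ for $1\le k\le mn$.

**Proof.** By the intermediate value theorem there is $\rho\in(1,2)$ such that $\sigma=3-2^{-n}/\rho$ satisfies $\sigma(\rho-1)=1+2/\rho$. Consider the list of vectors
$$\mathbf u_i=(2^i,(-1)^i)\quad(0\le i\le n),\qquad\mathbf v=(0,3),\qquad\mathbf w=(-1/\rho,\sigma),\qquad\mathbf z=(-1/\rho,-2/\rho).$$
Let a prime denote reversal of the sign of the first component. We take $\mathbf d_1=\frac15(-1,2)$. The later directions run through the list and the primed list alternately, and we make the steps of $m$ lists altogether. The identities
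$$\mathbf u_{i+1}-\mathbf u_i=2\mathbf u_{i-1},\qquad\mathbf v-\mathbf u_n=-2\mathbf u_{n-1},\qquad\mathbf w-\mathbf v=-2^{-n}\rho^{-1}\mathbf u_n,$$
$$\mathbf z-\mathbf w=-\tfrac13(\sigma+2/\rho)\,\mathbf v,\qquad\mathbf u_0'-\mathbf z=(\rho-1)\,\mathbf w,\qquad\mathbf u_1'-\mathbf u_0'=\rho\,\mathbf z,$$
together with $\mathbf u_1-\mathbf u_0=-5\mathbf d_1$, show that $\mathbf d_{k+1}-\mathbf d_k$ is a multiple of $\mathbf d_{k-1}$ for every $k\ge2$.

We let $\mathbf g_1=(1,-2)$, so $\mathbf d_1$ is a positive multiple of $-\mathbf g_1$. For $k\ge2$ we define $\mathbf g_k$ by $\mathbf g_k^T\mathbf d_{k-1}=0$ and $\mathbf g_k^T\mathbf d_k=-1$. Then $\mathbf g_k^T\mathbf d_{k+1}=-1$ for all $k$, so (1.2) holds. The formula $\|\mathbf g_k\|=\|\mathbf d_{k-1}\|/|\det(\mathbf d_{k-1},\mathbf d_k)|$ gives $\frac13\le\|\mathbf g_k\|\le3$.

The path starts at $\mathbf x_1=(1,-2)$. Steps along $\mathbf v$ have length ten, and every other step changes the abscissa by one. Thus the path consists of rows in $-2\le x\le n+1$, joined by vertical steps. Each row is a graph over the $x$-axis, whose height above its starting point stays in $[0,6]$. The step lengths $l_k$ lie in $[1,10]$, and nonadjacent steps are at least $\frac12$ apart. The angle between the two segments that emanate from a vertex is bounded below by a positive absolute constant.

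Put $E_k=1/\|\mathbf d_k\|$ and $\beta=2^{-n-1}\le E_k$. Let $\chi$ be a fixed smooth function, with values in $[0,1]$, that is zero on $(-\infty,\frac14]$ and one on $[\frac12,\infty)$. We prescribe $F$ on the path by setting $F_1=0$ and letting its derivative at distance $\xi$ along step $k$ be
$$(1-\chi(\xi))\,(\beta\xi-E_k)+\chi(\xi)\,\beta\,(\xi-l_k).$$
This expression is negative for $0\le\xi<l_k$. Both it and its derivative are at most $CE_k$ in modulus. Within distance $\frac14$ of $\mathbf x_k$, the prescribed values agree with
$$Q_k(\mathbf x)=F_k+\mathbf g_k^T(\mathbf x-\mathbf x_k)+\tfrac12\beta\|\mathbf x-\mathbf x_k\|^2.$$

The sum of $E_k$ over one list is at most $C$. Hence every list reduces $F$ by the same amount $D\le C$, and it raises the path by the same amount $W\in[10,15]$. Let $\Omega\ge0$ be a fixed smooth function that vanishes on $(-\infty,0]$ and equals $\xi^2$ for $\xi\ge1$. The function
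$$\psi(x,y)=-Dy/W+\Omega(|x|-n-3)+\Omega(|y|-20m)$$
has second derivatives bounded by $C$, and $|F_k-\psi(\mathbf x_k)|\le C$.

We cover the plane by three kinds of set. On the disc of radius $\frac14$ about $\mathbf x_k$ we use $Q_k$. About the part $\frac18<\xi<l_k-\frac18$ of step $k$ we place a rectangle of small fixed width that meets no other step, and there we use the prescribed values as a function of $\xi$ alone. On the complement of the path we use $\psi$. The uniform geometry provides a smooth partition of unity, subordinate to this cover, with absolute bounds on the overlaps and on the first two derivatives. We let $F$ be the resulting combination.

On its own set, each local function differs from $\psi$ by at most $C$, and so do its first and second derivatives. Therefore $L\le C$ and $|F-\psi|\le C$, which gives the stated bounds on $R$ and $\min F$. Further, $F$ takes the prescribed values on the path and equals $Q_k$ near $\mathbf x_k$. Thus $\nabla F(\mathbf x_k)=\mathbf g_k$, and $\mathbf x_{k+1}$ is the first local minimum along $\mathbf d_k$. The algorithm therefore follows the path, which has more than $mn$ steps. □

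Let $\varepsilon=\frac14$. When $m=n$, we may take $\kappa=Cn$, and the algorithm needs at least $\kappa^2/C$ iterations. The steepest descent method, with the same line search, reduces $F$ by at least $\varepsilon^2/(2L)$ on every iteration, so it needs only $O(\kappa)$ iterations for the same function. The case $m=1$ shows that $R$ cannot be replaced in Theorem 4.3 by a bound on $F(\mathbf x_1)-\min F$. The examples also show that $\cos\theta_k$ can be of order $2^{-n}$.

**Theorem 5.2.** There is one smooth function of two variables, with bounded second derivatives and bounded level sets, that has the following property. For suitable $\mathbf x_1$ and $\mathbf d_1$, with $F(\mathbf x_1)<0$ and with $\sec\theta_1$ arbitrarily large, the inequality $\|\mathbf g_k\|\ge2$ holds on at least the first $C^{-1}\log\sec\theta_1$ iterations.

**Proof.** Let $\phi$ be a smooth even function that equals $\frac13(10-4x^2)$ for $|x|\le\frac12$. We require $x\phi(x)$ to have a negative second derivative on $[\frac12,1]$, with value two and derivative zero at $x=1$. This is possible because its value and derivative at $x=\frac12$ are $\frac32$ and $\frac73$. The identity $(x^2\phi')'=x\,(x\phi)''$ gives $\phi'<0$ on $[\frac12,1]$. Let $F(x,y)=-y\,\phi(x)$ on $[-2,2]^2$, extended smoothly so that it has bounded second derivatives and tends to infinity.

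For small $h>0$, we start at $(-1,3h)$ with $\mathbf d_1=(1,4h)$. On this line $-F=h(7+4x)\phi(x)$, whose derivative is positive on $[-1,\frac12)$ and has a simple zero at $\frac12$. Hence $\mathbf x_2=(\frac12,9h)$. The gradients $\mathbf g_1=(-6h,-2)$ and $\mathbf g_2=(12h,-3)$ give $\mathbf d_2=(1,18h)$. On the second line $-F=18h\,x\phi(x)$, so $\mathbf x_3=(1,18h)$, $\mathbf g_3=(36h,-2)$ and $\mathbf d_3=(-1,24h)$.

This is the reflection of the initial situation, with $h$ replaced by $6h$. The pattern therefore continues for at least $C^{-1}\log(1/h)$ iterations, while $h\sec\theta_1$ tends to $\frac17$ as $h\to0$. □

## 6. Remarks

Theorems 4.3 and 5.1 place the worst-case exponent of $\kappa$ between 2 and 20, and we have not determined it. The upper bound is wasteful in at least one respect, because the information of Lemma 3.2 is discarded at the end of every run.

Our bounds count line searches in exact arithmetic, and not function evaluations. Some accuracy in the line search is essential for the DFP method, since Liu et al. (2026) show that it can fail under the strong Wolfe conditions even for a strongly convex function of two variables.

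The restriction to two variables is used in removing the matrices $B_k$. It is also used in Lemmas 2.2 and 3.1, which rely on the fact that a line separates the plane. The example of Mascarenhas (2014) shows that an extension of Theorem 4.3 to every number of variables would need assumptions beyond (1.1).
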